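# Optimal Signal Reconstruction from Modulo Observations with Arbitrarily Many Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy modulo measurements a polynomial-time algorithm needs in order to reconstruct a sparse signal. Suppose that the signal has $s$ significant entries out of $n$ and norm at most $D$, and that the sensor wraps at $R$, with $D$ and $R$ in units of the noise level. We construct a sensing matrix with $O(s\log(en/s)+s\log D/\log R)$ rows and an efficient decoder that stably recovers all such signals, even when a constant fraction of the measurements is adversarially corrupted. This count is optimal in all four parameters. Earlier efficient methods either allow only two modulo periods, or pay the product of the costs of sparsity and of dynamic range where we pay the sum. For random sensor errors we also find the leading constant: a dithered periodic sensor of capacity $I$ needs $(1+o(1))\,s\log(nD/s)/I$ measurements as $D\to\infty$, and this rate can be approached in polynomial time.

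## I. Introduction

### A. Motivation

A modulo sensor never saturates, because it resets whenever its input crosses a multiple of $R$. Placed behind a compressive imaging system, it records

$$y_i=\operatorname{mod}(\langle a_i,x^*\rangle+e_i,\;R),\qquad i=1,\dots,m.\tag{1}$$

Here $x^*\in\mathbb R^n$ is approximately $s$-sparse, the $a_i$ are the rows of a matrix $A$, and $e$ is noise. Shah and Hegde [1] gave a recovery algorithm, MoRAM, for measurements confined to two periods. They left open the case of many periods, which is the case that such sensors are built for.

Without noise, one could attenuate the signal until nothing wraps. The real task is to accept large signals while keeping the error at the noise level. We therefore choose units in which the noise level is a small constant, and assume $\|x^*\|_2\le D$. A measurement of unit gain then spans about $D/R$ periods.

Specifying such a signal takes about $s\log(n/s)$ nats for its support, *plus* $s\log D$ for its values. Existing efficient methods essentially repeat a compressed sensing system at each scale between $D$ and $1$, and so use $s\log(n/s)$ *times* $\log D$ measurements. Gaussian matrices avoid this waste in principle, but inverting them is cryptographically hard (Section II). We ask whether any modulo system reaches the information limit with an efficient decoder.

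### B. Our contributions

We show that one does.

1. **Uniform robust recovery (Theorem 6).** We use
$$m=O\Big(s\log\frac{en}{s}+s\,\frac{\log D}{\log R}\Big)$$
measurements. A polynomial-time decoder achieves the usual $\ell_2/\ell_1$ guarantee of compressed sensing, simultaneously for all signals whose tail is at the noise level. It tolerates a constant fraction of arbitrary corruptions. In particular, dynamic range $R^{\log(en/s)}$ costs only a constant factor over linear compressed sensing.

2. **Matching lower bound (Theorem 7).** No matrix and decoder can do better. Some condition on the tail is also necessary: without it, the product of the two costs is unavoidable.

3. **Optimal one-bit acquisition (Corollary 8).** From $M$ non-adaptive, separately quantized bits, every $s$-sparse vector in the unit ball is efficiently recovered to error $O\big((n/s)\,e^{-cM/s}\big)$.

4. **The exact rate (Theorem 9).** For each fixed sparse signal and any dithered memoryless periodic sensor, efficient decoding comes within a factor $1+\epsilon$ of the Shannon limit.

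Our matrices are random but structured. We make no recovery claim for i.i.d. Gaussian matrices.

### C. Techniques

Like MoRAM, our algorithm has an initialization stage and a final stage. The final stage estimates the bin-indices and solves a robust sparse regression. The main work is to find an initial estimate within one period of the truth.

We first *peel*. A sparse matrix isolates most of the large coordinates. Its nonzero entries form a Chinese remainder code, so the same measurements reveal both the position and the value of a coordinate. This is why the two costs add. Peeling reduces the sparsity by a constant factor but enlarges the tail. We recurse on the residual, and repair the loss of accuracy on the way back with small Gaussian blocks.

The deep levels of the recursion have few rows, and an adversary could erase them. To protect them, we use the fact that integer matrices commute with reduction modulo $R$. An error-reducing code with integer coefficients can therefore be built into $A$ and decoded before any bin-index is known. Nesting these codes protects every level at constant overall cost.

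### D. Paper organization

Section II reviews earlier work, and Section III fixes the model. Section IV describes the matrix and the decoder, which Section V analyzes. Section VI finds the exact rate. Section VII discusses limitations.

## II. Prior work

*Modulo recovery.* Unlimited sampling [2] unwraps oversampled bandlimited signals, and the modulo camera of [3] uses several exposures. For sparse signals, [1] treats two periods, and [4] applies message passing under a Bernoulli–Gaussian prior. Prasanna et al. [5] show that $2s+1$ noiseless measurements identify the signal, and they decode by integer programming. Abdalla et al. [6] prove that random folded measurements determine a signal stably, and remark that they know of no stable recovery algorithm. Soltani and Hegde [7] measure each compressive projection at many gains. Guo and Xia [8] design precoders for vectors without sparsity.

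*Quantization.* Boufounos [9] proved that periodic one-bit quantization of Gaussian measurements has exponentially small error, without giving a decoder. His hierarchical variant [10] decodes one scale at a time. Adaptive thresholds [11] and re-encoded $\Sigma\Delta$ quantization [12] give efficient decoders, with an error exponent of order $M/(s\log(n/s))$ for $M$ bits.

*Hardness.* With Gaussian $A$ and Gaussian noise, (1) is the continuous learning with errors problem [13]. Gupte, Vafa and Vaikuntanathan [14] reduce standard LWE to the decision version of this problem with sparse signals, already for $D/R=O(\sqrt{s\log n})$. This is our reason for designing the matrix.

*Borrowed tools.* Recovery through expanders, with geometrically decreasing sparsity, follows [15], [16]. Error correction for Chinese remainder codes is due to [17]. Our denoising code adapts [18] to the circle, and its nesting is modeled on Spielman's codes [19]. The regression step is a penalized form of Justice Pursuit [20], [21], which [1] also uses. Section VI follows the plan of Forney's concatenation [22].

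Table I compares the results for constant $R$. To our knowledge, no earlier efficient method attains the last row.

**Table I. Sparse recovery from periodic measurements.**

| Method | Periods | Measurements | Decoder | Errors |
|---|---|---|---|---|
| MoRAM [1] | two | $O(s\log n)$, given a good start | efficient | none |
| Identifiability [5] | any | $2s+1$ | integer program | none |
| Many gains [7], [10] | any | order $s\log(n/s)\log D$ or more | by projection or by scale | random, or quantization |
| This paper | any | $\Theta(s\log(en/s)+s\log D)$ | efficient | adversarial |

## III. Preliminaries

### A. Notation

Logarithms are natural. The letters $C,c$ denote positive constants that may change between occurrences. We write $\sigma_k(x)$ for the $\ell_1$ norm of $x$ after its $k$ largest entries in magnitude are removed, and $\operatorname{rms}(M)$ for the root mean square of the entries of $M$.

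For $t\in\mathbb R$ and $v\in\mathbb R^\mu$, set

$$|t|_R=\min\{\operatorname{dist}(t,R\mathbb Z),1\},\qquad \|v\|_R=\frac1\mu\sum_i|v_i|_R .$$

Both satisfy the triangle inequality. For $1\le k\le n$, set

$$\|v\|_{(k)}=\|v\|_2+\frac{\|v\|_1}{\sqrt k},\qquad L(k)=\log\frac{en}{k}+\frac{\log D}{\log R}.$$

The residuals of our recursion will lie in the sets

$$\mathcal K(k,T)=\{h\in\mathbb R^n:\ \sigma_k(h)\le T,\ \|h\|_1\le DT\},\qquad k\ge0 .$$

### B. Mathematical model

Let $1\le s\le n$, $R\ge16$ and $D\ge2$. We call a pair $(x^*,e)$ *admissible* if

$$\|x^*\|_2\le D,\qquad \sigma_s(x^*)\le\sqrt s,\qquad \|e\|_R\le 1/160.\tag{2}$$

For example, $e$ may consist of noise with root mean square $1/320$ together with $m/320$ arbitrary corruptions. Both $x^*$ and $e$ may depend on $A$.

*Polynomial time* means polynomial in $n$, $\log D$, $R$ and the bit length of the data. In our units, $R$ is proportional to the number of levels that the sensor resolves.

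## IV. Sparse signal recovery

### A. Building blocks

**Scalar code.** This block encodes one real number in $[-D,D]$ using $d\ge C(1+\log D/\log R)$ measurements. Put

$$P=\lceil C(R+\log D)\rceil,\qquad K=\Big\lceil \frac{8\log D}{\log P}\Big\rceil,\qquad \ell=\Big\lfloor \frac d{2K}\Big\rfloor .$$

By Chebyshev's prime bound, we can choose $K$ primes in $[P,2P]$. For each of them choose $q_p\in\{0,\dots,p-1\}^\ell$ such that

$$\|Rz\,q_p/p\|_R\ge 1/2\quad\text{for all integers } z\not\equiv0 \pmod p.\tag{3}$$

The vector $g\in[0,1]^d$ consists of the $K$ blocks $q_p/p$ followed by $d-K\ell$ ones. The decoder $\mathrm{Scalar}(r)$ has three steps.

1. On the block of ones, choose the received value $\theta\in[0,R)$ that minimizes the average of $|r_i-\theta|_R$.
2. On the block of $p$, choose the residue $z_p$ for which $(\theta+Rz_p)q_p/p$ is closest to $r$ in $\|\cdot\|_R$. Combine these residues into $z'$ modulo $\Pi=\prod p$.
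3. By Gauss reduction, find a shortest nonzero vector $(a,b)$ of the planar lattice $\{(a,b)\in\mathbb Z^2: a\equiv z'b \pmod \Pi\}$. Return $\theta+Ra/b$ clipped to $[-D,D]$, or $0$ if $b=0$.

**Peeling.** The parameters are a sparsity $k$, a tail bound $T$, a row count $\mu$ and an integer $\rho\ge2$. Put

$$\alpha=\frac1{1600\rho},\qquad \kappa=1+\frac2\alpha,\qquad u=\frac{T}{\alpha k},\qquad d=\Big\lfloor\frac{\mu}{\beta k}\Big\rfloor,$$

where $\beta$ is a large integer depending only on $\rho$. The matrix $B\in\mathbb R^{\mu\times n}$ has $d$ layers of $\beta k$ rows, and any remaining rows are zero. In layer $l$, each column has the single entry $g_l/u$, placed in an independent uniformly random row.

The decoder $\mathrm{Peel}(r)$ reads the $d$ rows assigned to column $j$, denoted $r_{(j)}$, and computes $\hat t_j=\mathrm{Scalar}(r_{(j)})$. It returns the vector with entries $u\hat t_j$ where $|\hat t_j|>1$, and zero elsewhere.

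**Unwrapping.** Here the matrix is $aG$, where $a>0$ and $G\in\mathbb R^{\mu\times n}$ is standard Gaussian. Given an estimate $h^0$, the decoder $\mathrm{Unwrap}(r,h^0)$ replaces each $r_i$ by its representative modulo $R$ nearest to $a(Gh^0)_i$. It clips this value to within distance $2$ of $a(Gh^0)_i$. Calling the result $\tilde r$, it returns a minimizer of

$$\frac1\mu\|\tilde r/a-Gz\|_1+\frac{\|z\|_1}{4\sqrt k}.\tag{4}$$

This is a linear program.

**Denoising.** Fix $\eta\in(0,1)$, and put $Q=2\lceil6/\eta\rceil$ and $\tau=2/Q$. For every $\mu$, take a $\Delta$-regular multigraph on $\mu$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\sqrt{\eta/8}$. Such graphs can be built in polynomial time with $\Delta$ depending only on $\eta$: add loops to the constant-degree expanders in [23, Sec. 2] and take a power.

Let $N(v)$ be the list of neighbors of $v$. The integer matrix $E_\eta$ maps $w\in\mathbb R^\mu$ to the numbers

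$$\langle q,w_{N(v)}\rangle,\qquad v\in\{1,\dots,\mu\},\quad q\in\{1,\dots,Q\}^\Delta .$$

It multiplies lengths by $\Lambda(\eta)=Q^\Delta$.

The decoder $\mathrm{Denoise}_\eta(r)$ finds, for each $v$, a point of $[0,R]^\Delta$ whose encoding is closest in $\|\cdot\|_R$ to the block of $r$ belonging to $v$. The objective is piecewise linear, with a number of pieces depending only on $\eta$, so this takes constantly many operations. Each coordinate of $w$ thus receives $\Delta$ estimates. The decoder returns an estimate that is within $2\tau$, in $|\cdot|_R$, of more than half of them, or $0$ if there is none.

### B. Initialization by nested peeling

We fix the constants in the following order:

$$\Lambda_0=\Lambda(1/80),\qquad \rho=4\Lambda_0,\qquad \Gamma=8\kappa\sqrt\rho,$$
$$\eta=\min\Big\{\frac{\alpha}{2\beta},\frac{2^{-14}}{\Gamma}\Big\},\qquad \Lambda_1=\Lambda(\eta/2).$$

All of them are absolute. Level $j$ of the recursion uses

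$$k_j=\lfloor s\rho^{-j}\rfloor,\qquad T_j=\kappa^j\Lambda_1\sqrt s,\qquad a_j=\frac{2^{-8}\sqrt{k_j}}{\Gamma T_j}.$$

Let $J$ be the last index with $k_J\ge1$. For a large constant $C_0$, set

$$\mu_j=(2\Lambda_0)^{J-j}\big\lceil C_0\,sL(s)\,(2\Lambda_0)^{-J}\big\rceil .$$

Let $B_j$ be a peeling matrix with parameters $(k_j,T_j,\mu_j,\rho)$, and let $G_j$ be Gaussian with $\mu_j$ rows. For $j=J,\dots,0$ define

$$A_j=\begin{bmatrix}E_{\eta/2}\begin{bmatrix}B_j\\ a_jG_j\end{bmatrix}\\[2mm] E_{1/80}\,A_{j+1}\end{bmatrix}.\tag{5}$$

Each half has $2\Lambda_1\mu_j$ rows. For $j=J$ the lower half is taken to be zero.

> **Algorithm 1: $\mathrm{Init}_j(r)$**
>
> 1. Apply $\mathrm{Denoise}_{\eta/2}$ to the upper half of $r$, and split the result into $r^B$ and $r^G$.
> 2. Set $h^1\leftarrow\mathrm{Peel}(r^B)$.
> 3. If $j=J$, set $h^2\leftarrow0$. Otherwise apply $\mathrm{Denoise}_{1/80}$ to the lower half of $r$ to obtain $r'$, and set $h^2\leftarrow\mathrm{Init}_{j+1}(r'-A_{j+1}h^1)$.
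> 4. Return $\mathrm{Unwrap}(r^G,h^1+h^2)$, with sparsity $k_j$.

### C. Final estimate

The sensing matrix is

$$A=\begin{bmatrix}A_0\\ aG\end{bmatrix},\qquad a=\frac{2^{-8}}{5\Lambda_1},$$

where $G$ is Gaussian with as many rows as $A_0$.

> **Algorithm 2: $\mathrm{Recover}(y)$**
>
> 1. Set $x^0\leftarrow\mathrm{Init}_0(\text{upper half of }y)$.
> 2. Return $\hat x\leftarrow\mathrm{Unwrap}(\text{lower half of }y,\ x^0)$, with sparsity $s$.

## V. Mathematical analysis

We analyze the four blocks and then the recursion.

**Lemma 1 (scalar code).** *Vectors satisfying (3) can be found in expected polynomial time. If $|t|\le D$ and $\|r-tg\|_R\le1/400$, then $|\mathrm{Scalar}(r)-t|\le1$.*

*Proof.* Draw $q_p$ uniformly and fix $z\not\equiv0$. Each entry of $Rzq_p/p$ is at distance less than $1$ from $R\mathbb Z$ with probability at most $2/R+1/p\le3/R$. Since $R\ge16$, condition (3) fails for this $z$ with probability at most
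$$2^\ell(3/R)^{\ell/2}\le R^{-\ell/20}.$$
We have $K\log P\le C(\log D+\log R)$, so the assumption on $d$ gives $\ell\ge20\log(4P)/\log R$. By a union bound, (3) holds with probability at least $1/2$. It can be checked by enumerating $z$.

Write $c_1=1/400$. The block of ones has length at least $d/2$, so its average error is at most $2c_1$. One of its entries has error at most $2c_1$, and that entry has objective value at most $4c_1$ in step 1. Hence $|\theta-t|_R\le6c_1$. Equivalently,
$$t=\theta+Rz+\delta,\qquad z\in\mathbb Z,\quad |z|\le D,\quad |\delta|\le6c_1 .$$

The prime blocks have total length at least $d/4$. On them, the average distance between $r$ and $(\theta+Rz)g$ is at most $4c_1+6c_1=1/40$. So at most $K/10$ blocks have distance $1/4$ or more. On every other block, (3) forces $z_p\equiv z\pmod p$.

Let $F$ be the product of the primes with $z_p\not\equiv z$. Then $F\le(2P)^{K/10}\le \Pi^{1/5}$, and also $D\le \Pi^{1/8}$. The vector $(Fz,F)$ lies in the lattice of step 3, and its squared length is at most $2\Pi^{13/20}<\Pi$. The lattice has determinant $\Pi$, so the lengths of two independent lattice vectors have product at least $\Pi$. A shortest vector is therefore parallel to $(Fz,F)$, and $a/b=z$. Clipping cannot increase the error. ∎

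**Lemma 2 (peeling).** *Let $\mu\ge CkL(k)$. With probability at least $1-e^{-c\mu}$, the following holds for all $h\in\mathcal K(k,T)$ and all $r$ with $\|r-Bh\|_R\le\alpha/(2\beta)$:*
$$h-\mathrm{Peel}(r)\in\mathcal K(\lfloor k/\rho\rfloor,\kappa T).$$
*Here $C$ and $c$ depend only on $\rho$.*

*Proof.* For a set $U$ of columns, say that a pair $(j,l)$ with $j\in U$ *collides* if another column of $U$ uses the same row in layer $l$. We first show that every $U$ with $|U|\le2k$ has at most $\alpha dk$ colliding pairs.

It suffices to consider $|U|=\min(2k,n)$. Place its entries one at a time. Each lands in an occupied row with conditional probability at most $2/\beta$, and the number of colliding pairs is at most twice the number of such landings. For large $\beta$, the claim therefore fails for $U$ with probability at most
$$2^{2kd}(2/\beta)^{\alpha dk/2}\le e^{-kd}.$$
There are at most $(en/k)^{2k}$ sets, and $d\ge4\log(en/k)$. The total failure probability is at most $e^{-kd/2}\le e^{-c\mu}$.

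Assume the claim, and let $S$ index the $k$ largest entries of $h$. Put $t_j=h_j/u$ for $j\in S$ and $t_j=0$ otherwise. Call $j$ *bad* if $|t_j|>D$ or $\|r_{(j)}-t_jg\|_R>1/400$. At most $\|h\|_1/(Du)\le\alpha k$ columns are bad for the first reason.

Suppose that $V$ is a set of $\lfloor k/\rho\rfloor+1\le k$ bad columns, and take $U=S\cup V$. The non-colliding pairs $(j,l)$ with $j\in V$ occupy distinct rows $i$, and in such a row
$$|r_i-t_jg_l|_R\le|r_i-(Bh)_i|_R+|(Bh_{S^c})_i| .$$
Over all rows, the first term sums to at most $\alpha\mu/(2\beta)\le\alpha dk$. The second sums to at most $dT/u=\alpha dk$. The colliding pairs contribute at most $\alpha dk$ more. Thus
$$\sum_{j\in V}\|r_{(j)}-t_jg\|_R\le3\alpha k .$$
It follows that $|V|\le\alpha k+1200\alpha k<k/\rho$, a contradiction. So at most $\lfloor k/\rho\rfloor$ columns are bad.

Lemma 1 applies to every other column. The output there is zero if $j\notin S$, and within $2u$ of $h_j$ if $j\in S$. Outside the bad columns, the residual therefore has $\ell_1$ norm at most $T+2ku=\kappa T$. The output has at most $2k$ nonzero entries, each of size at most $Du$. Hence the whole residual has $\ell_1$ norm at most $DT+2kDu=D\kappa T$. ∎

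**Lemma 3 (unwrapping).** *Let $\mu\ge Ck\log(en/k)$. With probability at least $1-3e^{-c\mu}$, we have $\operatorname{rms}(G)\le4$ and the following. If $r\equiv aGh+e\pmod R$ and $a\|h-h^0\|_{(k)}\le2^{-8}$, then $\hat h=\mathrm{Unwrap}(r,h^0)$ satisfies*
$$\|\hat h-h\|_{(k)}\le\frac{4\sigma_k(h)}{\sqrt k}+\frac{48}{a\mu}\sum_{i\notin I}|e_i|_R$$
*for every set $I$ with $|I|\le2^{-13}\mu$.*

*Proof.* Let $\mathcal B$ be a symmetric subset of the Euclidean unit ball with Gaussian width $w$. We use two known bounds:

- $\sup_{v\in\mathcal B}\big|\mu^{-1}\|Gv\|_1-\sqrt{2/\pi}\|v\|_2\big|\le4w/\sqrt\mu+t$, with probability at least $1-2e^{-\mu t^2/2}$ [24, Lemma 2.1].
- $\sup_{v\in\mathcal B}\|Gv\|_2\le(1+t)\sqrt\mu+w$, with probability at least $1-e^{-\mu t^2/2}$ [25].

The unit ball of $\|\cdot\|_{(k)}$ has $w\le C\sqrt{k\log(en/k)}$ [26, Lemma 2.3]. So, with the stated probability, all $v$ satisfy

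$$\frac{\|Gv\|_1}\mu\ge\frac34\|v\|_2-\frac{\|v\|_{(k)}}{16},\qquad \|Gv\|_2\le2\sqrt\mu\,\|v\|_{(k)}.\tag{6}$$

Coordinate vectors give $\operatorname{rms}(G)\le4$. We use nothing about $G$ beyond (6), which holds with slack, so its entries may be rounded to $O(\log n)$ bits.

Let $I_0=\{i:|a(G(h-h^0))_i|>1\}$. By (6), $|I_0|\le2^{-14}\mu$. Put $f=\tilde r/a-Gh$ and take $i\notin I_0$. If $|e_i|_R<1$, the correct representative is chosen and is not clipped, so $a|f_i|=|e_i|_R$. Otherwise clipping gives $a|f_i|\le3$. In both cases $|f_i|\le3|e_i|_R/a$.

Let $I'=I\cup I_0$ and $v=\hat h-h$. The triangle inequality gives
$$\|f-Gv\|_1-\|f\|_1\ge\|Gv\|_1-2\|(Gv)_{I'}\|_1-2\|f_{I'^c}\|_1,$$
$$\|h+v\|_1-\|h\|_1\ge\|v\|_1-2\sqrt k\|v\|_2-2\sigma_k(h).$$
Since $|I'|\le2^{-12}\mu$, Cauchy–Schwarz and (6) give $\|(Gv)_{I'}\|_1\le\mu\|v\|_{(k)}/32$. Comparing the values of (4) at $\hat h$ and $h$ now yields
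$$0\ge\Big(\frac14-\frac1{16}-\frac1{16}\Big)\|v\|_{(k)}-\frac{\sigma_k(h)}{2\sqrt k}-\frac2\mu\|f_{I'^c}\|_1 .$$
Rearranging proves the lemma. ∎

**Lemma 4 (denoising).** *If $\|r-E_\eta w\|_R\le1/40$, then $\|\mathrm{Denoise}_\eta(r)-w\|_R\le\eta$. Moreover, $\operatorname{rms}(E_\eta M)\le\Lambda(\eta)\operatorname{rms}(M)$ for every matrix $M$.*

*Proof.* We first bound the distance of the code in one block. Let $z\in\mathbb R^\Delta$ have a coordinate, say the first, with $|z_1|_R\ge\tau$. The integer $j=\lceil1/|z_1|_R\rceil$ satisfies $j\le Q/2$ and $|jz_1|_R=1$. Hence
$$|\langle q,z\rangle|_R+|\langle q,z\rangle+jz_1|_R\ge1 .$$
Sum this over all $q$ with $q_1\le Q/2$. Each entry of the encoding of $z$ appears at most twice, so the encoding has $\|\cdot\|_R$ at least $1/4$.

Call a vertex *clean* if its block has average error at most $1/10$. At most a quarter of the vertices are not clean. At a clean vertex, the chosen encoding is within $1/5$ of the true one. All $\Delta$ estimates produced there are thus within $\tau$ of the truth.

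Let $\delta\le1/4$ be the fraction of unclean vertices, and let $\delta_v$ be that fraction among the neighbors of $v$. The eigenvalue bound gives
$$\frac1\mu\sum_v(\delta_v-\delta)^2\le\frac\eta8\,\delta\le\frac\eta{32}.$$
So $\delta_v\ge1/2$ for at most an $\eta/2$ fraction of the vertices. For every other coordinate, a majority of the estimates are within $\tau$ of the truth. The decoder then finds an estimate meeting its test, and any such estimate is within $3\tau\le\eta/2$ of the truth. The average error is at most $\eta$.

Finally, each row of $E_\eta M$ combines $\Delta$ rows of $M$ with coefficients at most $Q$, and all rows of $M$ are used equally often. Cauchy–Schwarz bounds the growth of the rms by $Q\Delta\le Q^\Delta$. ∎

The tolerated error $1/40$ in Lemma 4 does not depend on $\eta$. This is what allows the constants of Section IV-B to be chosen without circularity.

**Lemma 5 (initialization).** *Suppose that the conclusions of Lemmas 2 and 3 hold at every level. If $h\in\mathcal K(k_j,T_j)$ and $\|r-A_jh\|_R\le1/80$, then*
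$$\|\mathrm{Init}_j(r)-h\|_{(k_j)}\le5T_j/\sqrt{k_j}.$$

*Proof.* We use downward induction on $j$. Each half of $r$ has error at most $1/40$. By Lemma 4,
$$\|r^B-B_jh\|_R\le\eta,\qquad\|r^G-a_jG_jh\|_R\le\eta,$$
and for $j<J$ also $\|r'-A_{j+1}h\|_R\le1/80$. By Lemma 2, $h-h^1\in\mathcal K(k_{j+1},T_{j+1})$.

If $j<J$, the induction hypothesis applies to $h-h^1$. Since $k_j\ge k_{j+1}\ge k_j/(2\rho)$,
$$\|h-h^1-h^2\|_{(k_j)}\le\frac{5T_{j+1}}{\sqrt{k_{j+1}}}\le\frac{\Gamma T_j}{\sqrt{k_j}} .$$
If $j=J$, then $k_{J+1}=0$, so $\|h-h^1\|_1\le\kappa T_J$. Since $k_J<\rho$, the same final bound holds.

In both cases $a_j\|h-h^1-h^2\|_{(k_j)}\le2^{-8}$. Lemma 3 with $I=\emptyset$ bounds the error of the output by
$$\frac{4T_j}{\sqrt{k_j}}+\frac{48\eta}{a_j}\le\frac{5T_j}{\sqrt{k_j}},$$
where the last step uses $\eta\Gamma\le2^{-14}$. ∎

We can now prove the main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For all $1\le s\le n$, $R\ge16$ and $D\ge2$, the matrix $A$ of Section IV has*
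$$m\le C\Big(s\log\frac{en}s+s\,\frac{\log D}{\log R}\Big)$$
*rows and can be sampled in expected polynomial time. With probability at least $1-e^{-L(1)}\ge1-1/(en)$, it satisfies $\operatorname{rms}(A)\le1$, and for every admissible pair $(x^*,e)$ Algorithm 2 returns in polynomial time a vector $\hat x$ with*

$$\|\hat x-x^*\|_2\le\frac{4\,\sigma_s(x^*)}{\sqrt s}+\frac Cm\min_{|I|\le2^{-14}m}\ \sum_{i\notin I}|e_i|_R .\tag{7}$$

*In particular, recovery is exact if $x^*$ is $s$-sparse and $e$ has at most $2^{-14}m$ nonzero entries.*

The bound $\operatorname{rms}(A)\le1$ says that $A$ uses no more power than a standard Gaussian matrix.

*Proof.* Since $(2\Lambda_0)^J\le s$, we have $m=8\Lambda_1\mu_0=O(sL(s))$. Since $k_j\ge s/(2\rho^j)$ and $\rho=4\Lambda_0$,
$$k_jL(k_j)\le s\rho^{-j}\big(L(s)+\log(2\rho^j)\big)\le C\,sL(s)(2\Lambda_0)^{-j}.$$
For large $C_0$, every level and the final block therefore meet the hypotheses of Lemmas 2 and 3. The $\mu_j$ form a geometric sequence, and $k_JL(k_J)\ge L(1)$. Increasing $C_0$ makes the failure probabilities sum to at most $e^{-L(1)}$. Assume that no failure occurs.

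By construction, $\operatorname{rms}(B_j)\le\alpha\sqrt{k_j}/T_j$. By Lemma 3, $\operatorname{rms}(a_jG_j)\le\sqrt{k_j}/T_j$. Lemma 4 and $\kappa\ge\Lambda_0$ give, by downward induction, $\operatorname{rms}(A_j)\le\Lambda_1\sqrt{k_j}/T_j$. Hence $\operatorname{rms}(A_0)\le1$. Also $\operatorname{rms}(aG)\le1$.

Let $(x^*,e)$ be admissible. Then $\|x^*\|_1\le(D+1)\sqrt s\le DT_0$, so $x^*\in\mathcal K(s,T_0)$. The upper half of $y$ has error at most $1/80$. Lemma 5 gives $\|x^0-x^*\|_{(s)}\le5\Lambda_1=2^{-8}/a$. Lemma 3 with $\mu=m/2$ then gives (7).

There are $O(\log(2s))$ levels. Each uses $n$ scalar decodings, at most two denoisings and one linear program, so the running time is polynomial. ∎

The next result shows that the number of measurements is optimal and that the tail condition in (2) cannot be dropped. Its proof adapts the packing arguments of [27] and [28].

**Theorem 7.** *Suppose that some $A\in\mathbb R^{m\times n}$ and some decoder satisfy (7) for all admissible pairs. Then $m\ge c\,sL(s)$. If they satisfy (7) without the condition $\sigma_s(x^*)\le\sqrt s$, then*
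$$m\ge c\,s\log\frac n{4s}\cdot\frac{\lfloor\log_{32}D\rfloor}{\log R}.$$
*Here $c>0$ depends only on the constant in (7).*

*Proof.* There are at least $(n/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections are smaller than $s/2$ [27, Lemma 10.12]. Let $\mathcal X$ consist of their indicator vectors divided by $\sqrt s$. These are unit vectors at pairwise $\ell_2$ distance at least $1$ and $\ell_1$ distance at least $\sqrt s$.

Suppose that $x,x'\in\mathcal X$ and $Az=A(x-x')$. Scale all three vectors down so that they are admissible. The decoder must return $x$ on the noiseless measurements of $x'+z$, so (7) gives $\|x-x'-z\|_2\le4\|z\|_1/\sqrt s$. Restricting to the support of $x-x'$ yields $\|x-x'\|_1\le7\|z\|_1$.

Thus, in the quotient of $\ell_1^n$ by $\ker A$, the set $\mathcal X$ is $\sqrt s/7$-separated and lies in a ball of radius $\sqrt s$. Comparing volumes gives $|\mathcal X|\le15^m$. Exact recovery also forces $m\ge s$. Together these give $m\ge cs\log(en/s)$.

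Next let $\delta=\min\{1/160,1/(4C)\}$. Noise with entries at most $\delta$ can round $y$ to a grid of at most $(2R/\delta)^m$ points, and it adds at most $1/4$ to (7). The outputs of the decoder on this grid cover an $s$-dimensional ball of radius $D$ to within $1/4$. Hence $D^s\le(2R/\delta)^m$, which completes the first claim.

For the second, let $H=\lfloor\log_{32}D\rfloor$ and $x^*=\sum_{j<H}32^jx_j$ with $x_j\in\mathcal X$. On the rounded measurements, the decoder returns a point whose distance from $32^{H-1}x_{H-1}$ is at most
$$\tfrac5{31}\,32^{H-1}+\tfrac14<\tfrac12\,32^{H-1}.$$
This identifies $x_{H-1}$. Subtract its contribution modulo $R$ and repeat. The rounded measurements determine every $x_j$, so $|\mathcal X|^H\le(2R/\delta)^m$. ∎

**Corollary 8.** *For every $\varepsilon\in(0,1)$ there are $M=O(s\log(en/(s\varepsilon)))$ vectors $a_i$ with the following property. Every $x^*$ with $\|x^*\|_2\le1$ and $\sigma_s(x^*)\le c\varepsilon\sqrt s$ can be recovered to $\ell_2$ error $\varepsilon$ from the bits $\lfloor\langle a_i,x^*\rangle\rfloor\bmod2$, even if $M/4000$ of them are flipped adversarially. The running time is polynomial in $n$ and $\log(1/\varepsilon)$.*

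*Proof.* Apply Theorem 6 to $Dx^*$, with $R=16$ and $D=(C+4)/\varepsilon$. Replace each row $a$ by the thirteen rows $2^lDa$, $-3\le l\le9$. Their bits are the binary digits of $\operatorname{mod}(\langle a,Dx^*\rangle,16)$ to precision $2^{-9}$. So $\|e\|_R\le2^{-9}+13/4000<1/160$, and (7) bounds the error in $x^*$ by $(C+4)/D$. ∎

## VI. The exact rate of a modulo sensor

We now take the period to be $1$ and let the errors be random. A *sensor* is a memoryless channel $W$ from $\mathbb R/\mathbb Z$ to a finite alphabet or to $\mathbb R/\mathbb Z$. It produces
$$y_i\sim W\big(\cdot\mid\langle a_i,x^*\rangle+\theta_i\big),$$
where the dithers $\theta_i$ are uniform, independent of everything else, and known to the decoder. Its capacity is the mutual information $I_W=I(U;Y)$ between a uniform input $U$ and the output $Y$.

A uniform $b$-bit quantizer has $I_W=b\log2$. Additive noise with density $f$ has $I_W=\int f\log f$, and in that case the dither can be added after acquisition.

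**Theorem 9.** *Fix a sensor with $0<I_W<\infty$ and $\epsilon\in(0,1/2)$. For all sufficiently large $D$ and all $1\le s\le n$, the following hold.*

*(a) There are a random matrix with*
$$m\le(1+\epsilon)\,\frac{s\log(nD/s)}{I_W}$$
*rows and a decoder such that, for each $s$-sparse $x^*$ with $\|x^*\|_2\le D$, we have $\|\hat x-x^*\|_2\le1$ with probability at least $1-\epsilon$. The running time is polynomial in $n$ and $\log D$, with exponent depending on $W$ and $\epsilon$.*

*(b) Every random matrix and decoder with this guarantee have $m\ge(1-2\epsilon)\,s\log(nD/s)/I_W$.*

*Proof of (a).* Put $N=n/s$ and fix a small $\delta>0$. Constants $C',c'$ may depend on $W$ and $\delta$, while $O(\delta)$ hides dependence on $W$ only. It suffices to reach error $C'$ with failure probability $O(\delta)$, using $(1+O(\delta))s\log(ND)/I_W$ measurements. Indeed, applying such a scheme to $C'x^*$ gives error $1$ and adds only a constant to $\log(ND)$.

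*Step 1: a score function.* Quantize $Y$ to finitely many values, losing at most $\delta I_W/2$ of the mutual information. The conditional densities of $U$ given $Y$ are then bounded. Convolve them with a narrow smooth kernel, mix in a little of the uniform density, and take logarithms. This gives a bounded function $\phi(t,y)$, Lipschitz in $t$, with
$$\int_0^1e^{\phi(t,y)}dt=1,\qquad \mathbb E\,\phi(U,Y)\ge(1-\delta)I_W .$$
The second property holds because the convolutions converge in $L^1$, and the logarithm is Lipschitz away from zero.

*Step 2: buckets.* Fix a large constant $k_*$. Put $b=\lceil s/k_*\rceil$, $k=s/b$ and $k'=\lfloor(1+\delta)k\rfloor$. Assign each coordinate independently and uniformly to one of $b$ buckets.

Call a bucket *overloaded* if it holds more than $k'$ nonzero entries of $x^*$. If $b=1$, this cannot happen. Otherwise $k>k_*/2$, and by Chebyshev's inequality a given nonzero entry lies in an overloaded bucket with probability at most $\delta^2$.

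Call a bucket *regular* if it is not overloaded, has at most $n/(\delta^2b)\le C'N$ coordinates, and the restriction of $x^*$ to it has norm at most $D_0=D/(\delta\sqrt b)$. Each of the last two conditions fails for at most $\delta^2b$ buckets.

*Step 3: decoding a bucket.* For a constant $K\ge1/\delta$ chosen below, put
$$H=\Big\lceil\frac{\log D}{K\log(N\log D)}\Big\rceil,\qquad Z=D^{1/H},\qquad D_i=D_0Z^{-i}.$$
For large $D$ we have $H\le\log D$, and

$$(\log D)^{K/2}\le Z\le(N\log D)^K,\qquad H\log(NZ)\le(1+\delta)\log(ND).\tag{8}$$

Each bucket is measured in $H$ stages. Stage $i$ uses $\mu$ rows supported on the bucket, with independent $\mathcal N(0,\gamma^2/D_i^2)$ entries. Here $\gamma$ is so large that a Gaussian of standard deviation at least $\gamma$, reduced modulo $1$, has density at most $e^{\delta I_W}$.

Start from $z^0=0$. The candidates at stage $i$ are the $k'$-sparse vectors with entries in $\xi D_i\mathbb Z$ that lie within $2D_{i-1}$ of $z^{i-1}$ in $\ell_\infty$, where $\xi\in(0,1)$ is a small constant. Let $z^i$ be a candidate $v$ that maximizes the score $\sum\phi(\langle a,v\rangle+\theta,y)$ over the rows of that stage. The search takes polynomial time by (8). A regular bucket has at most $(C'NZ)^{k'}$ candidates, and we choose
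$$\mu=\Big\lceil\frac{k'\log(C'NZ)}{(1-5\delta)I_W}\Big\rceil .$$

Let $z$ be the restriction of $x^*$ to a regular bucket. Condition on the earlier stages, and suppose $\|z^{i-1}-z\|_2\le D_{i-1}$. The sensor input $U=\langle a,z\rangle+\theta$ is uniform, and $(U,Y)$ is independent of $a$.

For a candidate with $\|v-z\|_2>D_i$, the choice of $\gamma$ gives $\mathbb E\,e^{\phi(U+\langle a,v-z\rangle,Y)}\le e^{\delta I_W}$. By Markov's inequality, its score reaches $(1-3\delta)I_W\mu$ with probability at most $e^{-(1-4\delta)I_W\mu}$. Summed over the candidates, this is at most $e^{-\delta I_W\mu}$.

The grid point nearest to $z$ is also a candidate. Its mean score per row is at least
$$(1-\delta)I_W-\operatorname{Lip}(\phi)\,\gamma\xi\sqrt{k'}\ge(1-2\delta)I_W$$
for small $\xi$. By Hoeffding's inequality, its score exceeds $(1-3\delta)I_W\mu$ except with probability $e^{-c'\mu}$.

So $\|z^i-z\|_2\le D_i$ except with probability $2Z^{-c'}$, where $c'$ does not depend on $K$. Take $K\ge4/c'$. By (8), a regular bucket is decoded to error $D_H=1/(\delta\sqrt b)$ except with probability $2/\log D\le\delta^2$. Again by (8), the number of rows used is
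$$bH\mu\le(1+O(\delta))\,s\log(ND)/I_W .$$

*Step 4: repairing the failed buckets.* Let $x^1$ collect the bucket estimates, and put $h=x^*-x^1$. The entries of $x^1$ are at most $4D_0$ in size, so $\|h\|_2\le C'D$.

Overloaded buckets contain at most $2\delta^2s$ nonzero entries of $h$ in expectation. The other failed buckets number at most $3\delta^2b$ in expectation, and each contains at most $4k$ such entries. By Markov's inequality, with probability at least $1-14\delta$, the failed buckets contain at most $s'=\lfloor\delta s\rfloor$ nonzero entries of $h$.

On the remaining buckets, $h$ has norm at most $1/\delta$ and at most $4s$ nonzero entries. If $s'=0$ we are done. Otherwise $\sigma_{s'}(h)\le C'\sqrt{s'}$. Theorem 6, with $R=16$ and sparsity $s'$, then recovers a fixed multiple of $h$ to constant error. It uses $O(\delta)\,s\log(ND)$ rows, and its failure probability tends to zero as $D\to\infty$.

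It remains to acquire these rows through $W$. Since $I_W>0$, there are an event $F$ and an integer $j\ne0$ with
$$\omega=\mathbb E\big[\mathbf 1_F(Y)e^{-2\pi\mathrm i jU}\big]\ne0 .$$
If the linear measurement fed to the sensor is $t/(16j)$, then $\mathbf 1_F(Y)e^{-2\pi\mathrm i j\theta}$ has mean $\omega e^{2\pi\mathrm i t/16}$. Averaging a number of repetitions that depends only on $W$ therefore estimates $t$ modulo $16$ with expected error at most $1/320$.

We measure $x^*$ in this way and subtract the known contribution of $x^1$. The number of rows tends to infinity with $D$, so by Hoeffding's inequality the noise condition in (2) holds with probability at least $1-\delta$. This proves (a).

*Proof of (b).* Now put $N=\lfloor n/s\rfloor\ge n/(2s)$, and take $s$ disjoint blocks of $N$ coordinates. Independently in each block, give $x^*$ one nonzero entry, with uniform position and with value uniform in $[D/(2\sqrt s),D/\sqrt s]$.

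Fix $z\in\mathbb R^n$. Within a block, vectors with different positions are at distance at least $D/\sqrt{2s}$. So at most one position can bring the block within $D/(3\sqrt s)$ of the corresponding block of $z$. With $\lambda=s(1+9\log(ND)/D^2)$, Markov's inequality gives
$$\Pr\{\|x^*-z\|_2\le1\}\le e^\lambda\,\mathbb E\,e^{-\lambda\|x^*-z\|_2^2}\le e^\lambda\Big(e^{-\lambda D^2/(9s)}+\frac{2\sqrt\pi}{ND}\Big)^s\le e^\lambda\Big(\frac5{ND}\Big)^s .$$
Call the right side $p$. Then $\log(1/p)=(1-o(1))\,s\log(nD/s)$ as $D\to\infty$, uniformly in $n$ and $s$.

Apply the data processing inequality to the event of success. This gives
$$I(x^*;y\mid A,\theta)\ge(1-\epsilon)\log(1/p)-\log2 .$$
Each sensor input $U_i$ is uniform, so comparison with the product of the output laws $P_Y$ gives
$$I(x^*;y\mid A,\theta)\le\sum_i\mathbb E\,\mathrm{KL}\big(W(\cdot\mid U_i)\,\|\,P_Y\big)=mI_W .$$
Combining the two bounds proves (b). ∎

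For a one-bit sensor, Theorem 9 uses $(1+\epsilon)s\log_2(nD/s)$ bits. The argument for (b) shows that an encoder with direct access to $x^*$ needs as many, to leading order.

## VII. Discussion

The limit of two periods in [1] can be removed at the smallest cost that information theory allows, with an efficient decoder and under adversarial errors.

The results are theoretical, and we report no experiments. The constant in Theorem 6 is very large, mainly because the denoising code lists every vector in $\{1,\dots,Q\}^\Delta$. The matrix depends on the sparsity basis and on upper bounds for $s$ and $D$. Theorem 9 concerns a fixed signal, and its running time exponent grows as $\epsilon\to0$. It remains open whether the optimal count can be reached efficiently by a matrix that does not depend on the basis, or by Fourier samples.
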